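# Ensembles Can Learn What No Fixed Prior Can

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that data come from an unknown member of a known class of stochastic processes, and that some method learns to predict every member. Must Bayesian averaging with some prior on the class succeed too? Ryabko (2009; 2010) proved that it must for the expected, time-averaged Kullback–Leibler divergence. He asked what happens without time averaging, with probability one, and for general $f$-divergences. We answer these questions, and relate them to the identification of ensembles of likelihood maximizers with empirical Bayes under an unrestricted prior. $(i)$ Without time averaging the answer is no, both in mean and almost surely. We construct well-specified classes on which every such ensemble is consistent and every fixed prior is inconsistent. $(ii)$ With time averaging, and under a mild regularity condition on $f$, the answer is yes exactly when $f(0)<\infty$ and $\int_1^\infty f(u)u^{-3}\,du<\infty$. The prior is obtained as a fixed point of marginal likelihood maximization. Among power divergences, a fixed prior thus suffices precisely for the orders $0<\alpha<2$.

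## 1 Introduction

A badly chosen prior can make Bayesian inference inconsistent (Diaconis & Freedman, 1986). A natural defence of the Bayesian method is that the fault lies with that prior: whenever a well-specified problem can be solved at all, some prior should solve it. Ryabko (2009; 2010) proved such a statement for sequence prediction. For an arbitrary class of processes over a finite alphabet, if any predictor has vanishing expected time-averaged Kullback–Leibler (KL) error on every member, then so does a countable mixture of members.

This notion of success is weak, since it tolerates large errors that recur forever. Ryabko (2009, Section 4) asked whether the theorem survives if one removes the time average, asks for convergence with probability one, or uses other $f$-divergences. Later work sharpened the theorem for expected cumulative KL error (Ryabko, 2019), and the monograph of Ryabko (2020) leaves other losses to future work.

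We settle these questions and relate them to an idea from deep learning. Loaiza-Ganem, Villecroze & Wang (2025) observed that maximizing the marginal likelihood over *all* priors selects exactly the priors carried by the likelihood maximizers, and that Bayes' rule leaves these priors unchanged. An ensemble of maximum-likelihood fits is therefore an exact Bayesian average under a learned prior.

This connects to our results in two ways. First, a learned prior gives no weight to a member that is not a maximizer, whereas a fixed prior has to hedge. We design classes in which the non-maximizers give bad forecasts, and no fixed prior can silence them. Second, under a learned prior the average of the likelihood equals its maximum. Applied to a suitable artificial likelihood, this converts guarantees that hold on average over the prior into guarantees for every member of the class.

**What we claim and what we do not** We determine which of these error criteria have the property that some fixed prior succeeds whenever any predictor does. Our counterexamples are purpose-built, non-stationary classes. We do not claim that ensembles outperform Bayesian neural networks in practice, or that they are consistent on every predictable class. Our positive result proves that a prior exists and gives no algorithm for finding it.

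## 2 Background

Throughout, $X_1,X_2,\dots$ take values in a finite alphabet $\mathcal X$ of size $q$. A *process* is a probability measure $\mu$ on $\mathcal X^\infty$. We write $\mu(x)$ for the probability of a finite string $x$, and $\mu_t=\mu(\,\cdot\mid X_{<t})$ for the forecast of $X_t$. Processes converge when the probabilities of all strings converge.

### 2.1 Bayesian Sequence Prediction

A *class* $\mathcal C$ is a non-empty set of processes, one of which generates the data. A *predictor* $\rho$ assigns a forecast $\rho_t$ to every history. A prior $\pi$ on $\mathcal C$ gives the Bayesian predictor
$$\nu=\int_{\mathcal C}\mu\,d\pi(\mu),$$
whose forecast is the posterior average of the members' forecasts. How $\nu_t$ is defined on $\nu$-null histories will never matter. Our positive result uses *discrete* (countably supported) priors, so $\mathcal C$ need not be measurable. Our counterexamples are Borel classes, and they rule out all Borel priors.

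### 2.2 Measures of Prediction Error

For a convex function $f$, the $f$-divergence (Csiszár, 1967) is
$$D_f(p,r)=\sum_{a\in\mathcal X}r(a)\,f\big(p(a)/r(a)\big).$$
Here $f(0)=\lim_{u\downarrow0}f(u)$. A term with $r(a)=0$ equals $p(a)\lim_{u\to\infty}f(u)/u$, or zero if $p(a)=0$. With $d_t=D_f(\mu_t,\rho_t)$, there are four modes of convergence:

| | in mean | almost surely |
|---|---|---|
| stepwise | $\mathbb E_\mu d_t\to0$ | $d_t\to0$, $\mu$-a.s. |
| time-averaged | $\frac1n\sum_{t\le n}\mathbb E_\mu d_t\to0$ | $\frac1n\sum_{t\le n}d_t\to0$, $\mu$-a.s. |

A *criterion* is a choice of $f$ and of a mode. A predictor is *consistent on $\mathcal C$* if it meets the criterion for every $\mu\in\mathcal C$. We call a criterion **Bayes-complete** if, over every finite alphabet, every class that admits a consistent predictor admits a consistent Bayesian predictor with a discrete prior. Ryabko's theorem says that time-averaged KL convergence in mean is Bayes-complete.

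### 2.3 Ensembles and Empirical Bayes

After a history $x$, maximum marginal likelihood selects a prior that maximizes $\int\mu(x)\,d\pi(\mu)$. An *ensemble* is any predictor which, after each history, selects such a prior among all priors on $\mathcal C$ and issues its posterior predictive. By Observation 1 below, this is the same as averaging, with arbitrary weights, the forecasts of members that maximize $\mu(x)$. It is the idealized form of the deep ensembles of Lakshminarayanan et al. (2017).

## 3 When a Fixed Prior Is Enough, and When Empirical Bayes Does Better

We first record the fact that identifies ensembles with empirical Bayes.

**Observation 1** (Loaiza-Ganem et al., 2025). *Let a measurable likelihood $L:\Theta\to[0,\infty)$ attain a positive maximum, and let $\Theta^*$ be its set of maximizers. A prior $\pi$ maximizes $\mathbb E_\pi L$ over all priors if and only if $\pi(\Theta^*)=1$. In that case $\mathbb E_\pi L=\max L$, and the posterior equals $\pi$.*

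*Proof.* We have $\mathbb E_\pi L\le\max L$, with equality exactly when $\pi(\Theta^*)=1$. Then $L$ is $\pi$-almost surely constant, so reweighting by $L$ has no effect. ∎

We make two assumptions on the divergence.

**Assumption 1.** *The function $f:(0,\infty)\to[0,\infty)$ is convex, and $f(u)=0$ if and only if $u=1$.*

**Assumption 2.** *The ratio $f(u)/u^2$ is monotone for all sufficiently large $u$.*

Adding a multiple of $u-1$ to $f$ does not change $D_f$. After this normalization, both assumptions hold for total variation, Jensen–Shannon, and every power divergence, including squared Hellinger, KL, reverse KL and $\chi^2$. Assumption 2 is used only in Proposition 5.

Under Assumption 1, $f(u)/|u-1|$ is non-decreasing as $u$ moves away from $1$ in either direction. Hence, for $\eta\in(0,1)$, a symbol with $|p(a)-r(a)|\ge\eta$ contributes at least $\min\{f(1-\eta),f(1+\eta)\}$ to $D_f(p,r)$. This gives
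$$\|p-r\|_1\le q\eta+\frac{2D_f(p,r)}{\min\{f(1-\eta),f(1+\eta)\}}.\tag{1}$$
Convergence of $D_f$ to zero in any mode therefore implies that of $\|\cdot\|_1$ in the same mode. For binary forecasts in $[\frac14,\frac34]$ the converse also holds, because $D_f$ is then at most a constant multiple of $\|p-r\|_1$.

Our main result is the following.

**Proposition 1.** *Under Assumptions 1 and 2, a criterion is Bayes-complete if and only if all of the following hold:*

*(A) The mode is time-averaged, either in mean or almost surely.*

*(B) $f(0)<\infty$.*

*(C) $\int_1^\infty f(u)\,u^{-3}\,du<\infty$.*

*If any of them fails, there is a Borel class of binary processes that admits a consistent predictor but on which no prior, discrete or not, is consistent.*

Propositions 2 and 3 prove that (A) is necessary, and Proposition 4 proves that (B) and (C) are necessary. Proposition 5 proves sufficiency.

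### 3.1 Without Time Averaging, Ensembles Beat Every Fixed Prior

Here the alphabet is $\{0,1\}$, and we identify a forecast with the probability it assigns to $1$. All forecasts will lie in $[\frac14,\frac34]$, so statements about $|\mu_t-\rho_t|$ carry over to every $D_f$. Time is divided into consecutive episodes $i=1,2,\dots$ of deterministic lengths, and $\varepsilon_i=1/(4i)$.

**Proposition 2.** *There is a compact class $\mathcal C_1$, on which the likelihood of every history attains its maximum, such that:*

1. *Every ensemble $\rho$ satisfies $\sup_{\mu\in\mathcal C_1}\mathbb E_\mu|\mu_t-\rho_t|\to0$.*
2. *For every prior, some $\mu\in\mathcal C_1$ satisfies $\limsup_t\mathbb E_\mu|\mu_t-\nu_t|\ge1/128$.*

*Proof.* **The class.** In episode $i$ put $K=i+3$. The episode has a parameter $c\in\{1,\dots,K\}$ and consists of a hint followed by an exam.

The hint consists of $K$ groups of $m_i$ bits. Under $Q_c$ these bits are independent, with mean $\frac12+\varepsilon_i$ in group $c$ and mean $\frac12$ elsewhere. Call a group a *leader* if no group contains more ones. Choose $m_i$ so large that, under $Q_c$, group $c$ is the unique leader with probability at least $1-1/K$. Under parameter $c$, the hint has law
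$$P_c=\tfrac12(Q_c+\bar Q),\qquad\text{where}\quad\bar Q=\frac1K\sum_{c'=1}^KQ_{c'}.$$
For a given hint $h$, the maximizers of $c\mapsto P_c(h)$ are exactly the leaders. Since $Q_c\le K\bar Q$, we also have
$$P_c\le(K+1)P_{c'}\quad\text{for all }c,c'.\tag{2}$$

Let $\hat c$ be the first leader. The exam consists of $K$ bits, independent given the hint. They are all fair, except that bit number $\hat c$ has mean $\frac34$ if $c$ is not a leader.

For a parameter sequence $y=(y_i)$, let $\mu^y$ generate the episodes independently, and let $\mathcal C_1$ consist of all the $\mu^y$. The map $y\mapsto\mu^y$ is continuous and injective. Thus $\mathcal C_1$ is compact, and a prior on it is a prior on $y$. The likelihood of a history factorizes over episodes, so maximizers exist and maximize each factor separately.

**Ensembles succeed.** During hint $i$, every member's forecast lies in $[\frac12,\frac12+\varepsilon_i]$, so an ensemble errs by at most $\varepsilon_i$.

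At exam bits other than $\hat c$, every member forecasts $\frac12$. In particular, the exam bits before $\hat c$ do not affect which members maximize the likelihood. At bit $\hat c$, every maximizer therefore has a leader as its parameter, and forecasts $\frac12$. So every ensemble forecasts $\frac12$ throughout the exam.

The true forecast at exam bit $s$ differs from $\frac12$ only if $\hat c=s$ and $s\ne y_i$. For $c\ne s$ we have $Q_c(\hat c=s)\le1/K$, and hence $\bar Q(\hat c=s)\le2/K$. The probability of an error at any given exam bit is thus at most $2/K$. This proves the first claim.

**Fixed priors fail.** Fix a prior. We choose the true parameters $y^*_1,y^*_2,\dots$ in turn. Let $W_c$ be the posterior probability of $\{y_i=c\}$ at the start of episode $i$. The values already chosen determine the true law of $(W_c)_c$. Since $\sum_cW_c=1$, some $c$ has $\mathbb E W_c\le1/K$, and we set $y_i^*=c$.

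By Markov's inequality, $W_c\le2/K$ with probability at least $\frac12$. Independently, $c$ is the unique leader with probability at least $\frac12(1-1/K)\ge\frac38$. Suppose both events occur. By (2), the posterior odds of $\{y_i=c\}$ just before exam bit $c$ are at most
$$(K+1)\frac{W_c}{1-W_c}\le\frac{2(K+1)}{K-2}\le5.$$
The other parameters therefore have total posterior probability at least $\frac16$, and all of them forecast $\frac34$. The truth forecasts $\frac12$. At this deterministic time the expected error is at least $\frac12\cdot\frac38\cdot\frac16\cdot\frac14=\frac1{128}$. There is such a time in every episode. ∎

Proposition 2 does not settle the almost sure case, because its predictors are only shown to converge in mean. In the next construction, each member gives extreme forecasts only finitely often on its own data. Nevertheless, every mixture can be made to give them infinitely often.

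We use two standard martingale facts. The first is the conditional Borel–Cantelli lemma: for a filtration $(\mathcal G_i)$ and events $A_i\in\mathcal G_{i+1}$, almost surely $A_i$ occurs infinitely often if and only if $\sum_i\mathbb P(A_i\mid\mathcal G_i)=\infty$. The second is that $\nu(X_{1:n})/\mu(X_{1:n})\to0$ $\mu$-almost surely when $\mu$ and $\nu$ are mutually singular.

**Proposition 3.** *There is a Borel class $\mathcal C_2$, on which the likelihood of every history attains its maximum, such that:*

1. *For every ensemble $\rho$ and every $\mu\in\mathcal C_2$, $|\mu_t-\rho_t|\to0$ $\mu$-almost surely.*
2. *For every prior, some $\mu\in\mathcal C_2$ satisfies $\limsup_t|\mu_t-\nu_t|\ge1/8$ $\mu$-almost surely.*

*Proof.* **The class.** Episode $i$ has four blocks, in this order: a free block of $2i^3$ bits, a key of $i$ bits, an exam of $i$ bits, and a signature of $2i^3$ bits.

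The episode is *flagged* if the fraction of ones in its signature exceeds $\frac12+\varepsilon_i/2$. Let $J_i\le i-1$ be the number of flagged episodes before episode $i$. Exam $i$ is *open* if the first $J_i$ bits of key $i$ are all ones.

A process has *type* $y\in\{0,1\}^{\mathbb N}$ if, after every history, its forecast in episode $i$ is as follows:

| | free block | key | exam | signature |
|---|---|---|---|---|
| $y_i=0$ | any value in $[\frac12-\varepsilon_i,\frac12+\varepsilon_i]$ | $\frac12$ | $\frac12$ | $\frac12$ |
| $y_i=1$ | $\frac12$ | $\frac12$ | $\frac34$ if open, otherwise $\frac12$ | $\frac12+\varepsilon_i$ |

The free values may depend on the history. Let $\mathcal C_2$ consist of all processes whose type has infinitely many ones. The processes that have a type form a closed set on which the type is continuous, so $\mathcal C_2$ is Borel.

By Hoeffding's inequality, the flag of episode $i$ disagrees with $y_i$ with probability at most $e^{-i/16}$. Hence, under any process of type $y$, almost surely,
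$$\text{for all large }i,\text{ episode }i\text{ is flagged if and only if }y_i=1.\tag{3}$$
Let $\mathcal G_i$ be generated by the data up to the end of free block $i$. Given $\mathcal G_i$, exam $i$ is open with probability $2^{-J_i}$.

**Ensembles succeed.** Let $\mu\in\mathcal C_2$ have type $y$. By (3), $\sum_{i:\,y_i=1}2^{-J_i}<\infty$ almost surely. So only finitely many exams with $y_i=1$ are open, and $\mu_t\to\frac12$ almost surely.

Any choice of allowed forecasts for finitely many episodes extends to a member of $\mathcal C_2$. The likelihood of a history can therefore be maximized episode by episode, and the maximum is attained.

Suppose that the next bit belongs to exam $i$, and measure the likelihood of the current episode relative to fair bits. With $y_i=1$ it is at most $(3/2)^i$. With $y_i=0$, and each free forecast tilted fully towards the observed bit, it equals
$$\Big(1+\frac1{2i}\Big)^{2i^3}\ge(3/2)^{2i^2}>(3/2)^i.$$
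So every maximizer has $y_i=0$ and forecasts $\frac12$. Outside exams, all members forecast within $\varepsilon_i$ of $\frac12$. Hence every ensemble has $\rho_t\to\frac12$ on every sequence, which proves the first claim.

**Fixed priors fail.** Fix a prior, with mixture $\nu$. In free block $i$, the forecasts of $\nu$ lie in $[\frac12-\varepsilon_i,\frac12+\varepsilon_i]$. So for every $y\in\{0,1\}^{\mathbb N}$ there is a process $\mu^y$ of type $y$ that copies the forecasts of $\nu$ in each free block with $y_i=0$. Let $\omega_i$ be the posterior probability, given $\mathcal G_i$, that the $i$-th coordinate of the type is $1$. Let $A_i$ be the event that $\nu$ forecasts at least $\frac58$ at some bit of exam $i$. We claim that
$$y\text{ has finitely many ones}\quad\Longrightarrow\quad\mu^y(A_i\text{ infinitely often})=1.\tag{4}$$

Take such a $y$. By (3), the number of flags is finite $\mu^y$-almost surely and infinite $\nu$-almost surely. The two processes are thus mutually singular, and $\nu(X_{1:n})/\mu^y(X_{1:n})\to0$ $\mu^y$-almost surely. This ratio is positive at every finite time. In an episode with $y_i=0$, the free block leaves it unchanged, and the other three blocks together multiply it by at least $1-\omega_i$. Therefore
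$$\sum_i\omega_i=\infty\qquad\mu^y\text{-almost surely.}\tag{5}$$

Now condition on $\mathcal G_i$, where $y_i=0$, and suppose that $\omega_i\ge i^{-2}$. The key does not change the posterior. In an open exam, let $\Lambda_s$ be the likelihood ratio of the first $s$ exam bits under mean $\frac34$ against mean $\frac12$. Let $\tau$ be the first $s\ge0$ with $\Lambda_s\ge1/\omega_i$. If $\tau<i$, then after $\tau$ exam bits the members that forecast $\frac34$ have posterior probability
$$\frac{\omega_i\Lambda_\tau}{\omega_i\Lambda_\tau+1-\omega_i}\ge\frac12,$$
so $A_i$ occurs. Since $\Lambda_\tau\le3/(2\omega_i)$, a change of measure gives
$$\mathbb P_{1/2}(\tau<i)=\mathbb E_{3/4}\big[\Lambda_\tau^{-1};\,\tau<i\big]\ge\frac{2\omega_i}{3}\,\mathbb P_{3/4}(\Lambda_{i-1}\ge i^2).$$
The last probability tends to $1$ by the law of large numbers. Hence, for all large $i$ and whatever the value of $\omega_i$,
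$$\mu^y(A_i\mid\mathcal G_i)\ge\tfrac13\,2^{-J_i}(\omega_i-i^{-2}).$$
Almost surely $J_i$ is eventually constant, so by (5) these conditional probabilities have infinite sum. This proves (4).

Finally, we choose positions $0=i_0<i_1<i_2<\cdots$. Given $i_1,\dots,i_k$, let $y^{(k)}$ have ones exactly at those positions. By (4), we can choose $i_{k+1}>i_k$ with
$$\mu^{y^{(k)}}\Big(\bigcup_{i_k<i<i_{k+1}}A_i\Big)\ge1-2^{-k}.$$
Let $y^*$ have ones exactly at $i_1,i_2,\dots$, so that $\mu^{y^*}\in\mathcal C_2$. This process agrees with $\mu^{y^{(k)}}$ on the episodes before $i_{k+1}$, so it satisfies each of these bounds. By Borel–Cantelli, almost surely $A_i$ occurs for infinitely many $i$ with $y_i^*=0$. In those exams the true forecast is $\frac12$. ∎

### 3.2 Divergences for Which Time Averaging Does Not Help

In this subsection the alphabet is again binary.

**Proposition 4.** *Suppose Assumption 1 holds and (B) or (C) fails. Then some Borel class admits a predictor that is consistent in both time-averaged modes, while no prior is consistent in either.*

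*Proof.* **Suppose (B) fails.** For $t\ge2$, choose $b_t>0$ so small that $b_t^+:=t^2b_t\le2^{-t}$ and $b_tf(t^2)\le1/t$. Since $f(0)=\infty$ and $f(1)=0$, there is $b_t^-\in(0,b_t)$ with $b_tf(b_t^-/b_t)=1/t$.

The class has two members, $\mu^-$ and $\mu^+$. Under both, $X_1$ is fair and the later bits are independent given $X_1$. If $X_1=1$, the later bits have mean $\frac13$ under $\mu^-$ and $\frac23$ under $\mu^+$. If $X_1=0$, then $X_t$ has mean $b_t^\pm$ under $\mu^\pm$.

Let $\rho$ follow the equal-weight mixture of the two members, except that it assigns probability $b_t$ to a one when $X_1=0$. On $\{X_1=1\}$ its error is bounded and tends to zero almost surely. On $\{X_1=0\}$ its error is deterministic, finite, and at most $1/t+o(1)$. So $\rho$ is consistent in every mode.

A prior that charges only one member has constant positive error on $\{X_1=1\}$ under the other. Now take a prior that charges both. The all-zero sequence has positive $\mu^-$-probability. Along it the posterior probability of $\mu^+$ stays above some $w>0$, because $\sum_tb_t^+<\infty$. For large $t$ we then have $r:=\nu_t(1)\ge wt^2b_t\ge b_t$. Since $f$ is non-increasing on $(0,1]$,
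$$D_f(\mu^-_t,\nu_t)\ge rf(b_t^-/r)\ge wt^2b_tf(b_t^-/b_t)=wt.$$
Both time-averaged modes fail.

**Suppose (B) holds and (C) fails.** The function $g(r)=rf(1/r)$ is non-increasing on $(0,1]$, and $\int_0^1g=\int_1^\infty f(u)u^{-3}du=\infty$. In particular $f(u)/u\to\infty$. Let $\theta_t$ be the length of the interval $\{r\in(0,1]:g(r)\ge t\}$. Then $\sum_t\theta_t=\infty$.

Call a string or sequence *admissible* if it has at most one $1$ in each dyadic block $[2^k,2^{k+1})$. Partition time into consecutive stretches $I_1,I_2,\dots$, each a finite union of dyadic blocks, such that $\prod_{t\in I_l}(1-\theta_t)\le2^{-l}$. The class consists of the point masses at admissible sequences that vanish on infinitely many stretches. Its members are deterministic, so the two time-averaged modes coincide.

Let $\rho_t(1)=\delta_t\in(0,\frac12]$, where $\delta_t\to0$ so slowly that $g(\delta_t)=O(\sqrt t)$. The error at a zero is $g(1-\delta_t)+\delta_tf(0)$, which tends to $0$. The error at a one is at most $g(\delta_t)+f(0)$, and there are $O(\log n)$ ones up to time $n$. So $\rho$ is consistent.

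Now fix a prior. If $\nu$ gives probability zero to an admissible string, then it incurs an infinite error on any member extending that string. So assume that it does not. We claim that every admissible string $w$ has an extension $v$ such that $v1$ is admissible and $\nu(1\mid v)<\theta_{|v|+1}$.

Suppose not. As long as only zeros have appeared in a stretch, a one is admissible. So under $\nu(\,\cdot\mid w)$, each stretch $I_l$ that begins after $w$ vanishes with probability at most $2^{-l}$. Then almost surely only finitely many stretches vanish, which is impossible for a mixture over the class. This proves the claim.

Build a sequence by alternately extending to such a string $v1$ and appending zeros until a whole further stretch has vanished. The point mass at this sequence belongs to the class. At each time $t=|v|+1$ the error is at least $g(\nu(1\mid v))\ge t$. The time average is thus at least $1$ infinitely often. ∎

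### 3.3 A Prior That Maximizes Its Own Marginal Likelihood

We return to a general finite alphabet and fix an arbitrary class $\mathcal C$. Call a string *possible* if some member gives it positive probability. Let $\mathcal M$ be the set of discrete mixtures over $\mathcal C$ that give positive probability to every possible string. It is non-empty, since we may mix one member for each possible string. Along possible strings, the forecasts of $\nu\in\mathcal M$ depend continuously on $\nu$.

The next lemma says that if every mixture expects to pass certain tests, then some mixture passes them under every member. We use the fixed-point theorem of Fan (1952) and Glicksberg (1952): a correspondence from a non-empty compact convex subset of a locally convex Hausdorff space to itself, with closed graph and non-empty convex values, has a fixed point.

**Lemma 1.** *For $k\ge1$, let $h_k(\nu,x)\in[0,\infty)$ be defined for $\nu\in\mathcal M$ and possible strings $x$ of some length $n_k$, and be continuous in $\nu$. Suppose that $\mathbb E_\nu h_k(\nu,X_{1:n_k})\le4^{-k}$ for all $k$ and all $\nu\in\mathcal M$. Then some $\nu\in\mathcal M$ satisfies*
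$$\mathbb E_\mu h_k(\nu,X_{1:n_k})\le2^{1-k}\quad\text{for all }k\text{ and all }\mu\in\mathcal C.$$

*Proof.* Fix $\nu^0\in\mathcal M$, and let $\delta_k>0$ be the least $\nu^0$-probability of a possible string of length $n_k$. Take a finite subset of $\mathcal C$ that approximates every member to within $\delta_k$ on each string of that length. Let $F_k\subset\mathcal M$ consist of the processes $(\mu'+\nu^0)/2$, with $\mu'$ in this subset. Then for every $\mu\in\mathcal C$ there is $\lambda\in F_k$ such that
$$\mu(x)\le2\lambda(x)\quad\text{for all }x\in\mathcal X^{n_k}.\tag{6}$$

Let $\Pi$ be the compact convex set of sequences $\pi=(\pi_k)$, where $\pi_k$ is a prior on $F_k$. Define
$$\nu^\pi=\sum_k2^{-k}\sum_{\lambda\in F_k}\pi_k(\lambda)\,\lambda\ \in\mathcal M,\qquad\ell_k^\pi(\lambda)=\mathbb E_\lambda h_k(\nu^\pi,X_{1:n_k}).$$
Both are continuous in $\pi$. Treat $1+\ell_k^\pi$ as a likelihood on $F_k$. Let $T(\pi)$ be the set of $\pi'\in\Pi$ such that, for each $k$, the prior $\pi'_k$ maximizes the corresponding marginal likelihood. By Observation 1, $T(\pi)$ is non-empty and convex. By continuity, $T$ has closed graph. So there is $\pi\in T(\pi)$.

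Put $\nu=\nu^\pi$. By Observation 1, the maximum of each likelihood equals its prior average, so
$$\max_{\lambda\in F_k}\ell_k^\pi(\lambda)=\sum_{\lambda\in F_k}\pi_k(\lambda)\,\ell_k^\pi(\lambda)\le2^k\,\mathbb E_\nu h_k(\nu,X_{1:n_k})\le2^{-k}.$$
The conclusion follows from (6). ∎

We next make the Bayesian predictor agree with the truth about long-run averages of possibly unbounded quantities. Put $\psi(z)=\min\{|z|,z^2\}$. A *statistic* is a sequence of real functions $\xi_t(\nu,x)$, defined for $\nu\in\mathcal M$ and possible $x\in\mathcal X^t$, that are continuous in $\nu$ and satisfy
$$\sum_t\ \sup_{\nu\in\mathcal M}\mathbb E_\nu\,\psi\big(\xi_t(\nu,X_{1:t})/t\big)<\infty.\tag{7}$$
We suppress the arguments of $\xi_t$. For $\lambda\in\mathcal C\cup\mathcal M$ we write $\lambda_t[\xi_t]=\mathbb E_\lambda[\xi_t\mid X_{<t}]$.

**Lemma 2.** *Given statistics $\xi^0,\xi^1,\dots$, there is $\nu\in\mathcal M$ such that, for every $j$ and every $\mu\in\mathcal C$,*
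$$\frac1n\sum_{t\le n}\big(\mu_t[\xi^j_t]-\nu_t[\xi_t^j]\big)\to0\qquad\mu\text{-almost surely and in }L^1(\mu).$$

*Proof.* Put $S^{\lambda,j}_n=\sum_{t\le n}(\xi^j_t-\lambda_t[\xi^j_t])/t$. Split $\xi_t^j$ into its parts on $\{|\xi_t^j|\le t\}$ and $\{|\xi_t^j|>t\}$. Applying Doob's $L^2$ inequality to the first parts and the triangle inequality to the second gives
$$\mathbb E_\lambda\sup_{n>N}\big|S^{\lambda,j}_n-S^{\lambda,j}_N\big|\le2\sqrt\sigma+2\sigma,\qquad\text{where}\quad\sigma=\sum_{t>N}\mathbb E_\lambda\psi(\xi_t^j/t).\tag{8}$$
By (7) and (8), we can choose $N_1<N_2<\cdots$ so that
$$h_k=\sum_{j\le k}\Big(\sum_{N_k<t\le N_{k+1}}\psi(\xi_t^j/t)+\max_{N_k<n\le N_{k+1}}\big|S^{\nu,j}_n-S^{\nu,j}_{N_k}\big|\Big)$$
satisfies $\mathbb E_\nu h_k\le4^{-k}$ for all $\nu\in\mathcal M$. Take $\nu$ from Lemma 1, and fix $\mu\in\mathcal C$ and $j$. Then $\sum_k\mathbb E_\mu h_k<\infty$, which has two consequences.

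First, $\sup_{n>N_k}|S_n^{\nu,j}-S_{N_k}^{\nu,j}|\le\sum_{l\ge k}h_l$ for $k\ge j$. So $S_n^{\nu,j}$ converges $\mu$-almost surely and in $L^1(\mu)$.

Second, $\sum_t\mathbb E_\mu\psi(\xi^j_t/t)<\infty$. So, by (8) with $\lambda=\mu$, the sequence $S_n^{\mu,j}$ converges in the same two senses.

Their difference is $\sum_{t\le n}(\mu_t[\xi^j_t]-\nu_t[\xi^j_t])/t$. Kronecker's lemma, applied pathwise and in the Banach space $L^1(\mu)$, finishes the proof. ∎

**Proposition 5.** *Suppose Assumptions 1 and 2, (B) and (C) hold. For every class $\mathcal C$ and predictor $\rho$, there is a discrete mixture $\nu$ over $\mathcal C$ with the following property. For each $\mu\in\mathcal C$, if $\|\mu_t-\rho_t\|_1$ tends to zero in one of the time-averaged modes, then $D_f(\mu_t,\nu_t)$ tends to zero in that mode.*

By (1), this implies the sufficiency part of Proposition 1.

*Proof.* For $r\in(0,1]$ let $\gamma(r)=rf(1+1/r)$. With $u=1+1/r$ we have $\gamma(r)=f(u)/(u-1)$, so $\gamma$ is continuous and non-increasing. By (C),
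$$\int_0^1\gamma(r)\,dr=\int_2^\infty\frac{f(u)}{(u-1)^3}\,du<\infty.$$
Assumption 2 and (C) force $f(u)/u^2$ to be eventually non-increasing, and then so is $f(u)/(u-1)^2$. Hence $r\gamma(r)$ is non-decreasing on some interval $(0,r_0]$.

**The statistics.** Define
$$\xi_t^0=\rho_t(X_t)-\nu_t(X_t),\qquad\xi_t^j=\big(\gamma(\nu_t(X_t))-j\big)^+\quad(j\ge1).$$
Condition (7) holds for $\xi^0$ because $|\xi^0_t|\le1$. For the others, put $s_t=\int_0^1\min\{\gamma(z)/t,1\}^2\,dz$. We claim that
$$r\,\psi(\gamma(r)/t)\le s_t\qquad\text{for all }r\in(0,1]\text{ and }t\ge\gamma(r_0).$$
If $\gamma(r)\le t$, this follows by integrating over $(0,r]$, since $\gamma$ is non-increasing. If $\gamma(r)>t$, there is $r'\in(r,r_0]$ with $\gamma(r')=t$, and then $r\gamma(r)/t\le r'\le s_t$.

Thus $\mathbb E_\nu\psi(\xi_t^j/t)\le qs_t$ for $t\ge\gamma(r_0)$. Each of the finitely many earlier terms is at most $q\sup_rr\gamma(r)\le q\int_0^1\gamma$. Since $\sum_{t\ge1}\min\{c/t,1\}^2\le2c$ for $c\ge0$, we have $\sum_ts_t\le2\int_0^1\gamma$. This proves (7). Let $\nu$ be given by Lemma 2.

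**Convergence in $\ell_1$.** Fix $\mu$ and a time-averaged mode in which $\|\mu_t-\rho_t\|_1$ tends to zero. We have
$$\|\mu_t-\nu_t\|_2^2=\langle\mu_t-\nu_t,\rho_t-\nu_t\rangle+\langle\mu_t-\nu_t,\mu_t-\rho_t\rangle\le\mu_t[\xi_t^0]-\nu_t[\xi_t^0]+\|\mu_t-\rho_t\|_1.$$
By Lemma 2 and Cauchy–Schwarz, $\|\mu_t-\nu_t\|_1$ tends to zero in the same mode.

**Convergence in $D_f$.** Consider a symbol $a$, and write $p=\mu_t(a)$ and $r=\nu_t(a)$. If $r=0$ then $p=0$, because $\nu\in\mathcal M$. If $p\le r$, convexity gives $rf(p/r)\le f(0)(r-p)$. If $p>r>0$, then $p/r\le1+1/r$, so
$$rf(p/r)\le(p-r)\gamma(r)\le j(p-r)+p\,(\gamma(r)-j)^+.$$
Summing over symbols gives, for every $j\ge1$,
$$D_f(\mu_t,\nu_t)\le(f(0)+j)\|\mu_t-\nu_t\|_1+\big(\mu_t[\xi^j_t]-\nu_t[\xi^j_t]\big)+\nu_t[\xi^j_t].$$
The time averages of the first two terms tend to zero in the given mode. Since $\gamma$ is non-increasing, the last term is at most $q\int_0^1(\gamma-j)^+$. This bound tends to zero as $j\to\infty$. ∎

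This completes the proof of Proposition 1. The power divergence of order $\alpha$ has $f(u)=\frac{u^\alpha-1-\alpha(u-1)}{\alpha(\alpha-1)}$, understood as a limit at $\alpha=0,1$. For it, (B) says $\alpha>0$ and (C) says $\alpha<2$. So Ryabko's theorem does hold with probability one for KL ($\alpha=1$). It fails for reverse KL ($\alpha=0$) and for $\chi^2$ ($\alpha=2$), even after time averaging.

The classes in Section 3.1 isolate two differences between learned and fixed priors. In $\mathcal C_1$, many poor explanations of the data jointly compete with the best one, and the learned prior discards them all. In $\mathcal C_2$, the members that forecast safely are also the most flexible ones. A fixed prior pays for that flexibility by spreading its mass, whereas the learned prior pays nothing. On both classes the fair coin is also a consistent predictor, but it is not a mixture of members. Ensembles succeed using only the members themselves.

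## 4 Relationship to Existing Work

**Universality of Bayesian predictors** The closest work is that of Ryabko (2009; 2010), who posed the questions answered here. He proved the positive result for time-averaged KL error in mean, and for total variation between forecasts of the entire future. The latter criterion is equivalent to absolute continuity (Blackwell & Dubins, 1962; Kalai & Lehrer, 1994). Since one of these criteria is very weak and the other very strong, he suggested that the phenomenon might not depend on the criterion. Proposition 1 shows that it does. Ryabko (2019; 2020) gave finite-time bounds for expected cumulative KL error, and showed that all priors can be suboptimal when the true process lies *outside* the class. Our counterexamples are well specified. Mixing in a process that charges every possible string, as we do in Lemma 1, follows his use of a regularizer.

**Merging of opinions** Almost sure stepwise convergence is the weak merging of Kalai & Lehrer (1994), and its time-averaged version was studied by Lehrer & Smorodinsky (1996). Noguchi (2015) characterized the classes with which some process weakly merges, without requiring that process to be a mixture over the class. Proposition 3 shows that this requirement changes the answer. Ryabko & Hutter (2008) studied stepwise and time-averaged criteria side by side, and showed that mixing a good predictor with another process can spoil stepwise convergence. That result concerns a particular mixture, whereas Propositions 2 and 3 exclude all mixtures.

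**Fixed points and calibration** The use of fixed-point or minimax arguments to obtain forecasts that pass tests goes back to the neutral measure of Levin (1976); see also Sandroni (2003) and Kakade & Foster (2004). Müller & Norets (2016) used a fixed point over priors to turn Bayesian credibility into frequentist coverage. Lemmas 1 and 2 belong to this line of ideas. They adapt it to discrete priors on a class that need not be closed, and to the unbounded statistics needed to reach the threshold (C).

**Ensembles and empirical Bayes** Observation 1 and the reading of ensembles as empirical Bayes are due to Loaiza-Ganem et al. (2025). They consider a single dataset, and study neither sequential consistency nor the existence of good fixed priors. Our results show that the dependence of their prior on the data can be essential: no prior fixed in advance need reproduce even the limiting forecasts of an ensemble.

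## 5 Conclusions

We determined when the existence of a consistent predictor guarantees the existence of a consistent prior. For stepwise error the guarantee fails for every divergence we consider, and it fails on classes where all ensembles of likelihood maximizers succeed. For time-averaged error it holds exactly when $f(0)$ is finite and $f(u)/u^3$ is integrable at infinity. We do not know whether the stepwise failures can occur for classes of stationary ergodic processes, or what the exact threshold is when Assumption 2 is dropped.
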